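# Complexity of Minimal Projections in Coordinate and Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetric norms and unitarily invariant norms are classified according to how well their relative projection constants can be approximated efficiently. For a symmetric norm on $\mathbb R^n$, the governing quantity is the distortion $\Delta$ from the nearest norm of the form $\max\{\|x\|_\infty,\tau\|x\|_2\}$ or the dual of one. Given that nearest norm, a semidefinite program achieves the approximation factor $2\Delta^2$. Conversely, for every $\varepsilon>0$ and every sequence of symmetric norms with $\log\Delta\ge(\log n)^\varepsilon$, the factor $\frac12\Delta^{1/(\log n)^\varepsilon}$ cannot be achieved unless NP has quasi-polynomial algorithms. The same bounds are established for unitarily invariant norms, with $\Delta$ replaced by the distortion from the Frobenius norm. Stronger conclusions are reached for $\ell_p^n$ with $p\notin\{1,2,\infty\}$, for the matrix spaces $\mathcal M^{k\times k}_{\infty\to\infty}$ and $\mathcal M^{k\times k}_{1\to1}$, and for the Schatten $p$-norms with $p\ne2$. Unless P = NP, no polynomial-time algorithm approximates their projection constants within any constant factor, or outputs a projection whose norm is within a constant factor of minimal.

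*Key words and phrases:* projection constants, minimal projections, symmetric norms, unitarily invariant norms, semidefinite programming, hardness of approximation.

*AMS classification:* 41A65, 46B20, 68Q17, 90C22.

## 1 Introduction

This article asks in which normed spaces minimal projections can be computed. For a subspace $\mathbb U$ of a finite-dimensional normed space $\mathbb V$, the projection constant $\lambda(\mathbb U,\mathbb V)$ is the least norm of a projection from $\mathbb V$ onto $\mathbb U$. Foucart [11] studied it as the value of a convex program. He gave linear programs for $\ell_1^n$ and $\ell_\infty^n$, proposed linear programs for $\mathcal M^{k\times k}_{\infty\to\infty}$ and $\mathcal M^{k\times k}_{1\to1}$, and treated two particular subspaces under unitarily invariant norms.

The closest earlier results concern the norm of a *given* operator. On $\ell_p^n$ with $p\notin\{1,2,\infty\}$, this norm is hard to compute [13] and to approximate [5, 7]. Hardness within specific constant factors is known for problems involving the nuclear norm [8, 10]. On the positive side, Juditsky, Kotsalis, and Nemirovski [14] bound operator norms by semidefinite programming when the unit balls are so-called ellitopes, and they apply this to the design of projections. We are not aware of earlier hardness results for projection constants, or of a classification covering all symmetric norms. Hardness of evaluating an objective function does not by itself make its minimum hard to find.

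Section 2 sets up a generic reduction. Section 3 deals with symmetric norms. Their tractable models are

$$\|x\|_{[\tau]}:=\max\{\|x\|_\infty,\tau\|x\|_2\},\qquad n^{-1/2}\le\tau\le1,$$

and the duals of these norms. They form a path from $\ell_\infty^n$ through $\ell_2^n$ to $\ell_1^n$ which avoids the other $\ell_p^n$. The main result, Theorem 5, says that the distortion $\Delta$ from this path determines the complexity. For instance, consider symmetric norms that can be evaluated in polynomial time and satisfy $\log\Delta=(\log n)^{a+o(1)}$ with $a>0$. Unless NP has quasi-polynomial algorithms, the best efficient approximation factor for their projection constants is

$$2^{(\log n)^{a+o(1)}}.$$

No lower bound is claimed when $\log\Delta=(\log n)^{o(1)}$.

Section 4 turns to matrices. Projection constants in $\mathcal M^{k\times k}_{\infty\to\infty}$ and $\mathcal M^{k\times k}_{1\to1}$ are shown to be NP-hard to approximate, and we explain why the linear programs of [11] only yield upper bounds there. Theorem 10 then classifies the unitarily invariant norms, for which the only tractable model is the Frobenius norm. Both classifications concern the value $\lambda(\mathbb U,\mathbb V)$. For the classical families listed in the abstract, Section 5 proves that it is also hard to find a nearly minimal projection without reporting its norm.

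Spaces are written in blackboard bold, linear maps in calligraphic letters, and operator norms with a triple bar. Spaces are real unless stated otherwise, and $\mathbb V^*$ is $\mathbb V$ equipped with the dual norm relative to the standard inner product. The *distortion* between two norms is $\max(\|x\|/\|x\|')\cdot\max(\|x\|'/\|x\|)$. We write $[d]=\{1,\dots,d\}$ and $\log=\log_2$. The class QP consists of the problems solvable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

## 2 The generic approach

### 2.1 Formulation of the decision problem

Subspaces are specified by rational bases. For $R\ge2$, the problem $\mathrm{GAP}(R)$ consists in distinguishing between

$$\lambda(\mathbb U,\mathbb V)\le1+1/R\qquad\text{and}\qquad\lambda(\mathbb U,\mathbb V)\ge R.$$

Any algorithm approximating projection constants within the factor $R/2$ solves it.

We reduce from systems of $m$ constraints on signs $z_0,z_1,\ldots\in\{\pm1\}$. The $c$th constraint requires the entries of a prescribed vector

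$$v_c(z)=(z_0,\pm z_i,\pm z_j,\pm z_k)$$

to sum to zero. Every variable is assumed to occur. A system is *frustrated* if every choice of signs violates at least $\gamma m$ constraints.

For some absolute constant $\gamma\in(0,1)$, it is NP-hard to distinguish solvable systems from frustrated ones. Indeed, the PCP theorem [2] gives the corresponding statement for 3-SAT. After a global sign change we have $z_0=1$, and each constraint says that exactly one of three literals is true. As in the standard reduction to one-in-three satisfiability (cf. [18]), replace each clause $a\vee b\vee c$ by the triples $(\neg a,u_1,u_2)$, $(b,u_2,u_3)$, $(\neg c,u_3,u_4)$ with new variables $u_i$. These three constraints can be met exactly when the clause is true.

A *reduction to* $\mathrm{GAP}(R)$ sends solvable systems to subspaces with $\lambda\ge R$ and frustrated systems to subspaces with $\lambda\le1+1/R$. A family of spaces is called *strongly inapproximable* if

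(i) $\mathrm{GAP}(R)$ is NP-hard for every constant $R\ge2$;

(ii) unless $\mathrm{NP}\subseteq\mathrm{QP}$, there is no quasi-polynomial algorithm for $\mathrm{GAP}(2^{(\log n)^{1-\varepsilon}})$ for any $\varepsilon\in(0,1)$, where $n=\dim\mathbb V$.

Both properties follow if, for all large $r$, there is a reduction to $\mathrm{GAP}(2^{cr})$ running in time $(2m)^{Cr}$, where $c,C>0$ are constants. Take $r$ constant for (i) and $r=\lceil\log 2m\rceil^{\lceil1/\varepsilon\rceil}$ for (ii).

**Remark.** For general sequences of norms, $n$ will be quasi-polynomial in $m$, and the reductions will use $O(\log n)$ bits of *advice* depending only on $m$ and on the norm. This is harmless, by an argument of Karp and Lipton [15]. By repeating constraints, which at most halves $\gamma$, we can make $m$ depend only on the length of the original formula. Try every advice string, with a bound on the running time. For each one, use the resulting decision procedure on formulas padded to that length to construct an assignment variable by variable, and check the assignment. This decides satisfiability in quasi-polynomial time. Hence our lower bounds need no computability assumption on the norms.

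### 2.2 Projections onto graphs

Two orthogonal subspaces $\mathbb X,\mathbb Y$ of $\mathbb V$ form a *split pair* if the orthogonal projections $\Pi_{\mathbb X}$, $\Pi_{\mathbb Y}$, and $\Pi=\Pi_{\mathbb X}+\Pi_{\mathbb Y}$ have norm one. For $\mathcal S:\mathbb X\to\mathbb Y$, we consider

$$\mathbb U=\{x+\mathcal Sx:x\in\mathbb X\},\qquad\mathbb U'=\{y-\mathcal S^\top y:y\in\mathbb Y\}.$$

**Lemma 1.** Let $(\mathbb X,\mathbb Y)$ be a split pair.

(a) Both $\lambda(\mathbb U,\mathbb V)$ and $\lambda(\mathbb U',\mathbb V^*)$ are at most $1+|||\mathcal S|||$.

(b) If $\mathcal P'$ projects $\mathbb V^*$ onto $\mathbb U'$, then $\Pi-\Pi\mathcal P'^\top\Pi$ projects $\mathbb V$ onto $\mathbb U$, and vice versa. In particular, the two constants differ by at most one.

(c) Suppose that $x_a\in\mathbb X$ and $\psi_a\in\mathbb Y^*$, $a\in[d]$, have norm at most one, that $\psi_a(\mathcal Sx_a)=R$, and that

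$$\Big\|\sum_a\epsilon_a\mathcal Sx_a\Big\|\;\Big\|\sum_a\epsilon_a\,\psi_a\circ\mathcal S\Big\|_{\mathbb X^*}\le d\qquad\text{for all }\epsilon\in\{\pm1\}^d.$$

Then $\lambda(\mathbb U,\mathbb V)\ge R/2$.

*Proof.* For (a), use the projections $\Pi_{\mathbb X}+\mathcal S\Pi_{\mathbb X}$ and $(\Pi_{\mathbb Y}-\mathcal S\Pi_{\mathbb X})^\top$. Part (b) holds because $\mathbb U$ and $\mathbb U'$ are orthogonal complements in $\mathbb X+\mathbb Y$.

For (c), write a projection onto $\mathbb U$ as $\mathcal P=\mathcal Q+\mathcal S\mathcal Q$ with $\mathcal Q=\Pi_{\mathbb X}\mathcal P$. Both $\mathcal Q$ and $\mathcal S\mathcal Q$ have norm at most $|||\mathcal P|||$, and $x_a=\mathcal Qx_a+\mathcal Q\mathcal Sx_a$. Apply $\psi_a\circ\mathcal S$ and average over $a$. With independent random signs,

$$R=\frac1d\sum_a\psi_a(\mathcal S\mathcal Qx_a)+\frac1d\,\mathbb E\Big[\Big(\sum_a\epsilon_a\psi_a\circ\mathcal S\Big)\Big(\mathcal Q\sum_b\epsilon_b\mathcal Sx_b\Big)\Big]\le2|||\mathcal P|||.\qquad\square$$

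### 2.3 Encoding the constraints

Let $\Omega_0$ be the set of variables. We give each variable a probability equal to its share of the $4m$ positions in the vectors $v_c$. Let $\Theta_0=[m]\times[3]$, each point having mass $1/m$. With

$$\chi_1=(1,1,-1,-1),\qquad\chi_2=(1,-1,1,-1),\qquad\chi_3=(1,-1,-1,1),$$

we define a map from functions on $\Omega_0$ to functions on $\Theta_0$ by

$$(\mathcal T_0x)(c,j)=\tfrac14\langle v_c(x),\chi_j\rangle.$$

It is a contraction for the $L_2$-norms and for the $L_\infty$-norms. If $z$ solves the system, then each row $c$ of $\mathcal T_0z$ has exactly one nonzero entry, which equals $\pm1$.

**Proposition 2.** There is an absolute constant $\kappa\in(0,1]$ such that, for every frustrated system and every complex-valued $x$,

$$\max\{\|\mathcal T_0x\|_{L_4},\|\mathcal T_0x\|_{L_2}\}\le2^{-\kappa/4}\|x\|_{L_4}.$$

*Proof.* For $v=(v_0,\dots,v_3)\in\mathbb C^4$, set

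$$a(v)=\frac14\sum_i|v_i|^4,\qquad b(v)=\Big(\sum_{j=1}^3\big|\tfrac14\langle v,\chi_j\rangle\big|^2\Big)^2.$$

Then $\|x\|_{L_4}^4$ is the average of $a(v_c(x))$ over $c$. Both $\|\mathcal T_0x\|_{L_4}^4$ and $\|\mathcal T_0x\|_{L_2}^4$ are at most the average of $b(v_c(x))$.

The Bessel and Cauchy–Schwarz inequalities give $b(v)\le a(v)$. Equality requires the $v_i$ to have equal moduli and zero sum. In that case they form two antipodal pairs, since the polynomial $\prod_i(t-v_i)$ is even.

Call $v$ *good* if $0<|v_i|<2|v_0|$ for all $i$ and if, for a uniformly random unimodular number $\zeta$, the signs of the four numbers $\operatorname{Re}(\zeta v_i)$ sum to zero with probability greater than $1-\gamma/2$. Good vectors form an open cone containing every nonzero $v$ with $b(v)=a(v)$. By compactness, there is a constant $c_0>0$ such that $b(v)\le(1-c_0)a(v)$ for all other vectors, which we call *bad*.

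The signs $z_i=\operatorname{sgn}\operatorname{Re}(\zeta x_i)$, with $\operatorname{sgn}0=1$, always violate at least $\gamma m$ constraints. Taking expectations shows that at least $\gamma m/2$ of the vectors $v_c(x)$ are bad. Each bad vector has $a\ge|x_0|^4/4$, while each good vector has $a\le16|x_0|^4$. The bad vectors therefore carry at least a fraction $\gamma/129$ of $\sum_ca(v_c(x))$. It follows that

$$\sum_cb(v_c(x))\le(1-c_0\gamma/129)\sum_ca(v_c(x)).\qquad\square$$

For $s=1/p\in(0,1/2)$, put

$$\theta(s)=\min\{s,\tfrac12-s\}.$$

For frustrated systems, the Riesz–Thorin theorem gives $|||\mathcal T_0|||_{p\to p}\le2^{-\kappa\theta(s)}$. As in [5, 7], we amplify this by tensoring. We use the following consequence of Minkowski's integral inequality [4]:

$$|||\mathcal A_1\otimes\mathcal A_2|||_{p\to q}\le|||\mathcal A_1|||_{p\to q}\,|||\mathcal A_2|||_{p\to q},\qquad 1\le p\le q\le\infty.\tag{1}$$

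To pass from operator norms to projection constants, we add a Hadamard factor. Hadamard matrices were used by Sobczyk [19] to produce badly complemented subspaces, and they were combined with constraints like ours in the hardness proof for discrepancy [9]. For $d$ a power of two, let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of the Sylvester–Hadamard matrix, and set

$$(\mathcal Fu)(a)=\frac1d\sum_bh_a(b)u(b).$$

The source carries the uniform probability on $[d]$ and the target carries the counting measure. Then $\mathcal Fh_a=e_a$, and $\mathcal F$ is an $L_p$-contraction for $2\le p\le\infty$.

Take $d=2^r$ and $\mathcal T=\mathcal T_0^{\otimes r}\otimes\mathcal F$. This operator maps functions on $\Omega=\Omega_0^r\times[d]$ to functions on $\Theta=\Theta_0^r\times[d]$. All point masses are multiples of $(8m)^{-r}$. We view $\Theta$ as an array with $m^r$ rows and $6^r$ columns, each entry having mass $m^{-r}$. Let $\|y\|_{\rm row}$ be the average, over the rows, of the maximum of $|y|$ in the row.

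**Proposition 3.** Let $s=1/p\in(0,1/2)$. Suppose that a split pair $(\mathbb X,\mathbb Y)$ in $\mathbb V$ is linearly identified with $(\mathbb R^\Omega,\mathbb R^\Theta)$ in such a way that

$$A^{-1}\|x\|_{L_p}\le\|x\|_{\mathbb V}\le\|x\|_{L_\infty},\qquad\|y\|_{\rm row}\le\|y\|_{\mathbb V}\le A\|y\|_{L_p}.\tag{2}$$

Let $\mathcal S=R\mathcal T$, where $R>0$ and $(AR)^2\le2^{\kappa\theta(s)r}$. Then $|||\mathcal S|||\le1/R$ for frustrated systems, and $\lambda(\mathbb U,\mathbb V)\ge R/2$ for solvable systems.

*Proof.* In the frustrated case, $|||\mathcal S|||\le RA^22^{-\kappa\theta(s)r}\le1/R$.

If $z$ is a solution, set

$$x_a=z^{\otimes r}\otimes h_a,\qquad y_a=\mathcal Tx_a=(\mathcal T_0z)^{\otimes r}\otimes e_a,\qquad\psi_a=\langle\,\cdot\,,y_a\rangle_{L_2(\Theta)}.$$

The $y_a$ have disjoint supports, and each has exactly one nonzero entry $\pm1$ in every row. By (2), $x_a$ and $\psi_a$ have norm at most one, and $\psi_a(\mathcal Sx_a)=R$. Moreover,

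$$\Big\|\sum_a\epsilon_a\mathcal Sx_a\Big\|_{\mathbb V}\le ARd^{s},\qquad\Big|\sum_a\epsilon_a\psi_a(\mathcal Sx)\Big|\le R\sqrt d\,\|x\|_{L_2}\le AR\sqrt d\,\|x\|_{\mathbb V}.$$

Since $(AR)^2\le d^{1/2-s}$, Lemma 1(c) applies. $\square$

By Lemma 1(a)–(b), for $R\ge6$ the subspaces $\mathbb U\subseteq\mathbb V$ and $\mathbb U'\subseteq\mathbb V^*$ both provide reductions to $\mathrm{GAP}(R/2-1)$. We may thus replace a space by its dual whenever convenient.

## 3 Minimal projections in coordinate spaces

In this section, $\mathbb V$ is $\mathbb R^n$ with a *symmetric* norm, meaning one that is invariant under permutations and sign changes of the coordinates. We write $\Delta(\mathbb V)$ for its least distortion from one of the norms $\|\cdot\|_{[\tau]}$ or $\|\cdot\|^*_{[\tau]}$, $n^{-1/2}\le\tau\le1$. Here

$$\|x\|_{[\tau]}^*=\min\{\|x'\|_1+\|x''\|_2/\tau:x=x'+x''\}.$$

### 3.1 The tractable norms

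Consider the following semidefinite program in $t\in\mathbb R$, $P\in\mathbb R^{n\times n}$, $\mu\in\mathbb R^n_+$, and $\nu\ge0$:

$$\begin{aligned}\text{minimize }t\quad\text{subject to}\quad&P\text{ is a projection onto }\mathbb U,\qquad\|P^\top e_i\|^*_{[\tau]}\le t\ \text{ for all }i\in[n],\\ \text{and to}\quad&\sum_i\mu_i+\nu\le t,\qquad\begin{bmatrix}\operatorname{Diag}(\mu)+\nu\tau^2I&\tau P^\top\\ \tau P&tI\end{bmatrix}\succcurlyeq0.\end{aligned}$$

The first constraint is affine, see [11, Section 2.2]. The next statement is an application of Nesterov's $\pi/2$ argument [17], in the spirit of [14].

**Proposition 4.** Relative to $\|\cdot\|_{[\tau]}$, every feasible point satisfies $|||P|||\le t$, and the optimal value is at most $\sqrt{\pi/2}$ times the projection constant of $\mathbb U$.

*Proof.* Let $\|x\|_{[\tau]}\le1$. The row constraints give $\|Px\|_\infty\le t$. Taking a Schur complement gives

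$$\tau^2\|Px\|_2^2\le t\Big(\sum_i\mu_ix_i^2+\nu\tau^2\|x\|_2^2\Big)\le t^2.$$

Conversely, let $P$ be a minimal projection and set $t=\sqrt{\pi/2}\,|||P|||$. Consider $Z\succcurlyeq0$ with $Z_{ii}\le1$ and $\tau^2\operatorname{tr}Z\le1$. Let $g$ be a centered Gaussian vector with covariance $Z$, and let $x_i=\sqrt{Z_{ii}}\operatorname{sgn}g_i$. Then $\|x\|_{[\tau]}\le1$. As $x-\sqrt{2/\pi}\,g$ is uncorrelated with $g$, we have $\mathbb E[xx^\top]\succcurlyeq(2/\pi)Z$. Hence $\tau^2\operatorname{tr}(P^\top PZ)\le t^2$.

By semidefinite duality, there are $\mu',\nu'\ge0$ with $\sum_i\mu_i'+\nu'\le t^2$ and $\operatorname{Diag}(\mu')+\nu'\tau^2I\succcurlyeq\tau^2P^\top P$. The point $(t,P,\mu'/t,\nu'/t)$ is feasible. $\square$

For the dual norm, impose the norm constraints on $P^\top$ instead of $P$. Passing to a norm at distortion $\Delta$ changes operator norms by a factor at most $\Delta$. Thus, given the nearest model norm, one can approximate both the projection constant and a minimal projection in $\mathbb V$ within the factor $2\Delta(\mathbb V)^2$ in polynomial time.

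### 3.2 The remaining norms

We now show that proximity to these models is the only source of tractability.

**Theorem 5.** Let $\varepsilon\in(0,1)$, and let $\mathbb V^n$ be any sequence of symmetric spaces such that $\Delta_n=\Delta(\mathbb V^n)$ satisfies $\log\Delta_n\ge(\log n)^\varepsilon$ for all large $n$. Set

$$R_n=\Delta_n^{1/(\log n)^\varepsilon}.$$

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm solves $\mathrm{GAP}(R_n)$ in $\mathbb V^n$.

More precisely, there are $\eta>0$ and $n_0$, depending only on $\varepsilon$, with the following property. Whenever $n\ge n_0$, $\log\Delta_n\ge(\log n)^\varepsilon$, and $\log(8m)\le(\log n)^\eta$, systems with $m$ constraints reduce to $\mathrm{GAP}(R_n)$ in time $n^{O(1)}$ with $O(\log n)$ bits of advice.

We first describe a symmetric norm by a function of one variable. Normalize $\|e_1\|=1$ and put $\phi(j)=\|e_1+\dots+e_j\|$. This function is nondecreasing and satisfies $\phi(2j)\le2\phi(j)$. Deleting coordinates and averaging over disjoint blocks are contractions, and consequently the function associated with the dual norm is $j/\phi(j)$.

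Let $L=\lfloor\log n\rfloor-1$. Splitting the decreasing rearrangement of $|v|$ into dyadic blocks gives

$$\omega(v)\le\|v\|\le(L+2)\,\omega(v),\qquad\omega(v):=\max_{c>0}\,c\,\phi(\#\{i:|v_i|\ge c\}).\tag{3}$$

In particular, $\phi$ determines distortions up to a factor $(L+2)^2$. A model norm at distortion $O(\Delta\log^2n)$ can therefore be found from the values of $\phi$, by trying $\tau^{-2}\in[n]$.

Let $f:[0,L]\to\mathbb R$ be the piecewise linear function equal to $\log\phi(2^t)$ at integers $t$. It is nondecreasing and 1-Lipschitz, with $f(0)=0$ and

$$|\log\phi(j)-f(\log j)|\le1,\qquad1\le j\le2^L.\tag{4}$$

The dual norm corresponds to $f^*(t)=t-f(t)$. Define

$$\delta(a,b)=\min\Big\{f(a),\ \frac{b-a}2-\big(f(b)-f(a)\big)\Big\},\qquad D(f)=\max_{0\le a\le b\le L}\delta(a,b).$$

Thus $D(f)$ is large when $f$ first rises and later grows more slowly than in a Euclidean space.

**Lemma 6.** With $D=\max\{D(f),D(f^*)\}$, one has $\log\Delta(\mathbb V)\le2D+6+2\log(L+2)$.

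*Proof.* Let $a=\max\{t:f(t)\le D\}$ and $a^*=\max\{t:f^*(t)\le D\}$. By duality, we may assume $a\ge a^*$. For $a<t\le b\le L$, both $f(t)$ and $f^*(t)$ exceed $D$. The definition of $D$ then forces

$$|f(b)-f(t)-(b-t)/2|\le D.$$

If $a<L$, let $t\downarrow a$ and use $f(a)=D$. In all cases we obtain $0\le f(t)-(t-a)_+/2\le2D$ on $[0,L]$.

For $\tau=2^{-a/2}$, the function $\phi_\tau$ associated with $\|\cdot\|_{[\tau]}$ satisfies $\log\phi_\tau(j)=(\log j-a)_+/2$. By (4) and $n<2^{L+2}$, we have $-3\le\log(\phi/\phi_\tau)\le2D+3$ on $[n]$. The claim follows from (3). $\square$

The function $f$ need not be close to affine on any long interval. However, (2) asks only for one-sided comparisons with $L_p$, and these may be arranged at two different scales.

**Lemma 7.** Let $\beta\in(0,1/2)$, let $L$ be large enough in terms of $\beta$, and put $K=L^{\beta^2/5}$. Suppose that $D(f)\ge L^{2\beta}$. Then there are $s\in(0,1/2)$, $w>0$, and $t_2\in[w,L-w]$ such that, with $t_1=t_2+w$ and $\theta=\theta(s)$, one has $\theta w\ge D(f)L^{-2\beta}$ and

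$$\begin{aligned}f(t_1+u)-f(t_1)&\ge su-3\theta w/K&&\text{for }-w\le u\le0,\\ f(t_2+u)-f(t_2)&\le su+3\theta w/K&&\text{for }|u|\le w.\end{aligned}\tag{5}$$

*Proof.* *Step 1: an extremal interval.* Choose $a<b$ maximizing $\delta(a,b)/(b-a)^\beta$. The maximum exists because $\delta(a,b)\le(b-a)/2$. It is at least $D(f)L^{-\beta}\ge1$, which forces $b-a\ge1$. Hence

$$\delta:=\delta(a,b)\ge D(f)L^{-\beta}\ge L^\beta.$$

*Step 2: the point $t_2$.* Put $y=\delta/(20\ln L)\ge1$. For $t\in[0,b]$, define

$$\rho(t)=\max\{4y,\operatorname{dist}(t,\{0,a,b\})\},\qquad\sigma(t)=\begin{cases}y/\rho(t),&t\le a,\\ 1/2-y/\rho(t),&t\ge a.\end{cases}$$

Note that

$$\int_0^b\frac{y\,dt}{\rho(t)}\le4\int_0^L\frac{y\,du}{\max\{4y,u\}}\le4y\ln L=\frac\delta5.$$

The 1-Lipschitz function $F(t)=f(t)-\int_0^t\sigma$ therefore satisfies $F(a)-F(0)\ge4\delta/5$ and $F(a)-F(b)\ge4\delta/5$. Let $t_2$ maximize $F$ on $[0,b]$. Its distance to both endpoints is at least $4\delta/5\ge4y$, so

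$$\rho:=\rho(t_2)\le\min\{t_2,b-t_2\}.$$

Set $s=\sigma(t_2)$, so that $\theta=y/\rho$, and set $W=\rho/K$.

We claim that $|\sigma(t_2+u)-s|\le2\theta/K$ for $|u|\le W$. If $t_2$ and $t_2+u$ lie on the same side of $a$, this holds because $\rho(\cdot)$ is 1-Lipschitz. Otherwise $|t_2-a|<\rho$, so $\rho=4y$ and $\sigma=1/4$ at both points. The maximality of $F(t_2)$ now yields

$$f(t_2+u)-f(t_2)\le su+2\theta|u|/K,\qquad|u|\le W.\tag{6}$$

*Step 3: the point $t_1$.* Let $t_1$ minimize $f(t)-(s+3\theta/K)t$ on $[t_2,t_2+W]$, and let $w=t_1-t_2$. This choice and (6) give (5). Comparing $t_1$ with $t_2+W$ and using (6) also gives

$$(s+3\theta/K)\,w-\big(f(t_1)-f(t_2)\big)\ge\theta W/K=y/K^2.\tag{7}$$

If $t_2\le a$, then $s=\theta$. Since $f$ is nondecreasing, (7) implies $\theta w\ge y/(2K^2)$.

If $t_2>a$, then $s+3\theta/K\le1/2$ and $f(t_2)\ge\delta$, so (7) implies $\delta(t_2,t_1)\ge y/K^2$. The extremality of $(a,b)$ yields

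$$w\ge(b-a)\Big(\frac{y}{\delta K^2}\Big)^{1/\beta}=(b-a)(20K^2\ln L)^{-1/\beta}.$$

Moreover, $\theta=y/\rho\ge y/(b-a)$.

In both cases, $\theta w\ge\delta\,(20K^2\ln L)^{-1-1/\beta}$. Since $K^{2+2/\beta}\le L^{4\beta/5}$, this is at least $D(f)L^{-2\beta}$ for large $L$. $\square$

*Proof of Theorem 5.* By Lemma 6, after passing to the dual if necessary, $D(f)\ge\frac13\log\Delta_n$. Apply Lemma 7 with $\beta=\varepsilon/4$. Then

$$\theta w/K\ge\tfrac13L^{-3\varepsilon/4}\log\Delta_n\ge\tfrac13L^{\varepsilon/4}\log R_n,\qquad\text{where }\log R_n\ge1.\tag{8}$$

Take $\eta=\beta^2/11$, so that $\log(8m)\le\sqrt K$ for large $n$. Set

$$r=\lfloor w/\log(8m)\rfloor\ge\frac{w}{2\sqrt K},\qquad N=(8m)^r\le2^w,\qquad n_i=N\lfloor2^{t_i}/N\rfloor\in[2^{t_i-1},2^{t_i}].$$

To each point of $\Omega$ of mass $\mu$, allot a block of $\mu n_1$ coordinates. To each point of $\Theta$, allot a block of $m^{-r}n_2$ coordinates. The blocks can be chosen disjoint, because $n_1+6^rn_2\le2^{L+1}\le n$. Identify $x\in\mathbb R^\Omega$ with the vector equal to $x/\phi(n_1)$ on the corresponding blocks and to zero elsewhere. Identify $y\in\mathbb R^\Theta$ in the same way, dividing by $\phi(n_2)$. This defines a split pair, since the orthogonal projections are block averages.

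We verify (2). The inequality $\|x\|_{\mathbb V}\le\|x\|_{L_\infty}$ is immediate. To get $\|y\|_{\rm row}\le\|y\|_{\mathbb V}$, keep one largest entry of $|y|$ in each row and average over the $n_2$ corresponding coordinates.

A nonempty level set in (3) of a vector of $\mathbb X$ has size $j=2^un_1$ with $-w\le u\le0$. For a vector of $\mathbb Y$, it has size $j=2^un_2$ with $|u|\le w$. By (4) and (5), these sizes satisfy, respectively,

$$\Big(\frac j{n_1}\Big)^s\le2^{4+3\theta w/K}\frac{\phi(j)}{\phi(n_1)},\qquad\frac{\phi(j)}{\phi(n_2)}\le2^{4+3\theta w/K}\Big(\frac j{n_2}\Big)^s.$$

Applying (3) to the norm of $\mathbb V$ and to the $\ell_p$-norm, $p=1/s$, proves (2) with

$$A=16(L+2)\,2^{3\theta w/K}.$$

Proposition 3 permits any $R$ with $\log R\le\kappa\theta r/2-\log A$. By (8), for large $n$,

$$\frac{\kappa\theta r}2-\log A\ge\Big(\frac{\kappa\sqrt K}4-3\Big)\frac{\theta w}K-\log\big(16(L+2)\big)\ge\log R_n+3.$$

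Choose $R\in[4R_n,8R_n]$ such that $R\phi(n_1)/\phi(n_2)$ is a power of two. We obtain a reduction to $\mathrm{GAP}(R_n)$. Rational bases of $\mathbb U$ and $\mathbb U'$ can be written down in time $n^{O(1)}$, given this power of two and $r,n_1,n_2$. One more bit records whether we passed to the dual. This proves the second assertion.

For the first assertion, take $\log n=\lceil\log8m\rceil^{\lceil1/\eta\rceil}$ and use the remark of Subsection 2.1. $\square$

For $\ell_p^n$, no choice of scales is needed, and a weaker complexity assumption suffices.

**Corollary 8.** For each $p\in(1,\infty)\setminus\{2\}$, the spaces $\ell_p^n$ are strongly inapproximable.

*Proof.* By duality, assume $p>2$. The preceding construction with $n_1=n_2=(8m)^r$ embeds $L_p(\Omega)$ and $L_p(\Theta)$ isometrically, so (2) holds with $A=1$. Take $R=2^{\lfloor\kappa\theta(1/p)r/2\rfloor}$. $\square$

## 4 Minimal projections in matrix spaces

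We write $\mathcal M^{k\times k}_{\infty\to\infty}$, $\mathcal M^{k\times k}_{1\to1}$, and $\mathcal M^{k\times k}_{S_p}$ for $\mathbb R^{k\times k}$ equipped with the maximal absolute row sum, the maximal absolute column sum, and the Schatten $p$-norm, respectively.

### 4.1 Polyhedral norms

**Theorem 9.** The spaces $\mathcal M^{k\times k}_{\infty\to\infty}$ and $\mathcal M^{k\times k}_{1\to1}$ are strongly inapproximable.

*Proof.* By transposition and duality, it suffices to treat the norm $\sum_i\max_j|M_{i,j}|$. Take $k=(8m)^r$. Place $x\in\mathbb R^\Omega$ in the first row, and place the array $m^{-r}y$ in the next $m^r$ rows. This gives a split pair with

$$\|x\|_{\mathbb V}=\|x\|_{L_\infty},\qquad\|y\|_{\mathbb V}=\|y\|_{\rm row}\le\|y\|_{L_4}.$$

Proposition 3 applies with $p=4$, $A=1$, and $R=2^{\lfloor\kappa r/8\rfloor}$. $\square$

**Remark.** In [11, Section 4.1], constraints of the form $\max_\epsilon\sum_j|\sum_h\epsilon_hp_{j,h}|\le d$ are replaced by $\sum_{j,h}|p_{j,h}|\le d$. The latter are stronger, because the signs cannot depend on $j$. For example, consider the map on $\mathcal M^{2\times2}_{\infty\to\infty}$ whose output has first row $(M_{1,1}+M_{2,1},\,M_{1,1}-M_{2,1})$ and second row zero. Its norm is $2$, whereas the stronger constraints require $d\ge4$. The resulting linear programs thus provide upper bounds. By Theorem 9, no polynomial-time substitute is accurate even within a constant factor, unless P = NP.

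### 4.2 Unitarily invariant norms

For a unitarily invariant norm, let $\Delta_F$ be the distortion from the Frobenius norm. The orthogonal projection onto any subspace has norm at most $\Delta_F$, so the approximation factor $\Delta_F$ is trivial to achieve. The next theorem says that little more is possible.

**Theorem 10.** Let $\varepsilon\in(0,1)$, and consider any sequence of unitarily invariant norms on $\mathbb R^{k\times k}$ with $\log\Delta_F\ge(\log k)^\varepsilon$ for all large $k$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial algorithm solves

$$\mathrm{GAP}\big(\Delta_F^{1/(\log k)^\varepsilon}\big)$$

in these spaces. Moreover, the spaces $\mathcal M^{k\times k}_{S_p}$ are strongly inapproximable for each $p\in[1,\infty]\setminus\{2\}$.

The first assertion covers, for example, all Ky Fan norms, since they satisfy $\Delta_F\ge k^{1/4}$.

The new difficulty lies with the spectral and nuclear norms, whose restrictions to diagonal matrices are tractable. For a function $x$ on $\Omega_0\times\Omega_0$, regard $W=(\mathcal T_0\otimes\mathcal T_0)x$ as a $3m\times3m$ matrix and set

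$$\mathcal Bx=\frac{W+W^\top}{2m}.$$

Then $\|\mathcal Bx\|_{S_2}\le\|W\|_{L_2(\Theta_0^2)}\le\|x\|_{L_2}$. If $z$ is a solution, then $\mathcal B(z\otimes z)=\xi_0\xi_0^\top$ for the unit vector $\xi_0=m^{-1/2}\mathcal T_0z$.

Inequality (1) does not apply to spectral norms, but the symmetrization in $\mathcal B$ provides a substitute. This symmetrization is the one in the product test of Harrow and Montanaro [12]. Our analysis uses Gaussian embeddings, an idea also found in [3, 7].

**Proposition 11.** There is an absolute constant $\kappa'\in(0,1/2]$ such that, for all frustrated systems, all $r\ge1$, and all real functions $x$ on $\Omega_0^{2r}$,

$$\|\mathcal B^{\otimes r}x\|_{S_\infty}\le2^{-\kappa'r}\|x\|_{L_\infty}.$$

*Proof.* Let $x$ be a complex function on $\Omega_0^2$. Use $L_2$-contractivity in the second variable and Proposition 2 in the first:

$$\|\mathcal Bx\|_{S_2}^2\le\mathbb E_j\|\mathcal T_0x(\cdot,j)\|_{L_2}^2\le2^{-\kappa/2}\,\mathbb E_j\|x(\cdot,j)\|_{L_4}^2\le2^{-\kappa/2}\|x\|_{L_4}^2.$$

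Let $0<\theta\le1/4$, $1/p=1/2-\theta$, and $1/p'=1/2+\theta$. By the Riesz–Thorin theorem,

$$\|\mathcal Bx\|_{S_2}\le2^{-\kappa\theta}\|x\|_{L_p}.\tag{9}$$

Let $g\in\mathbb C^{3m}$ have independent standard complex Gaussian entries, and put $c_q=\|g_1^2\|_{L_q}=\Gamma(1+q)^{1/q}$. We need the inequality

$$\|g^\top Cg\|_{L_p}\le c_p\|C\|_{S_2}\qquad\text{for complex symmetric }C.\tag{10}$$

It is a special case of the coherent-state inequality of Lieb and Solovej [16], and it has the following short proof. By Takagi's factorization and the unitary invariance of $g$, we may assume that $C$ is diagonal with entries $\sigma_j\ge0$. Let the $N_j$ be real standard Gaussian variables, independent of each other and of $g$. Both $g_1^2$ and $\sqrt2N_1g_1$ are rotation invariant, and their real parts have characteristic function $(1+t^2)^{-1/2}$. They therefore have the same law. Hence $\sum_j\sigma_jg_j^2$ has the law of $\sqrt2(\sum_j\sigma_j^2N_j^2)^{1/2}g_1$, and the triangle inequality in $L_{p/2}$ gives (10).

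Define $\mathcal G_1\xi=\xi^\top g$ and $\mathcal G_2x=g^\top(\mathcal Bx)g$. Over the complex scalars, unitary invariance and (9)–(10) give

$$|||\mathcal G_1|||_{2\to2p'}=\sqrt{c_{p'}},\qquad|||\mathcal G_2|||_{p\to p}\le c_p2^{-\kappa\theta}.$$

Since $\mathbb E[g_ig_j\overline{g_kg_l}]=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$, all real $x,\xi,\xi'$ satisfy

$$2^r\,\xi^\top(\mathcal B^{\otimes r}x)\,\xi'=\mathbb E\Big[\mathcal G_2^{\otimes r}x\cdot\overline{\mathcal G_1^{\otimes r}\xi}\cdot\overline{\mathcal G_1^{\otimes r}\xi'}\Big],$$

where the expectation is over $r$ independent copies of $g$. Indeed, both sides are trilinear, and they agree on elementary tensors. Hölder's inequality with exponents $(p,2p',2p')$, followed by (1), yields

$$\|\mathcal B^{\otimes r}x\|_{S_\infty}\le\Big(\frac{c_pc_{p'}}2\,2^{-\kappa\theta}\Big)^r\|x\|_{L_p}.$$

Finally, $\log(c_pc_{p'}/2)$ is a smooth even function of $\theta$ which vanishes at $0$, so it is $O(\theta^2)$. For a sufficiently small absolute $\theta$, the expression in parentheses is less than one. $\square$

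*Proof of Theorem 10.* *Schatten norms.* Let $d=2^r$ and $k=(8m)^{2r}$. Let $\mathbb X$ consist of the functions on $\Omega_0^{2r}\times[d]$, placed on an initial part of the diagonal. Let $\mathbb Y$ consist of the block-diagonal matrices with $d$ blocks of size $(3m)^r$, placed on further indices. Pinchings and compressions contract unitarily invariant norms [6], so this is a split pair for every such norm. Set

$$\mathcal S=R\,\mathcal B^{\otimes r}\otimes\mathcal F,\qquad R=2^{\lfloor\kappa'r/2\rfloor},$$

where the output index of $\mathcal F$ labels the blocks.

Consider the spectral norm. For frustrated systems, Proposition 11 applied to each block gives $|||\mathcal S|||\le R2^{-\kappa'r}\le1/R$.

If $z$ is a solution, let $x_a=z^{\otimes2r}\otimes h_a$ and $\xi=\xi_0^{\otimes r}$. Let $\psi_a(Y)=\xi^\top Y_a\xi$, where $Y_a$ is the $a$th block of $Y$. The only nonzero block of $\mathcal Sx_a$ is the $a$th, which equals $R\xi\xi^\top$. The $\psi_a$ are orthonormal for the Frobenius inner product. Therefore

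$$\Big\|\sum_a\epsilon_a\mathcal Sx_a\Big\|_{S_\infty}=R,\qquad\Big|\sum_a\epsilon_a\psi_a(\mathcal Sx)\Big|\le R\sqrt d\,\|x\|_{L_2}\le R\sqrt d\,\|x\|_{S_\infty}.$$

As $R^2\le\sqrt d$, Lemma 1(c) gives $\lambda\ge R/2$. This settles $p=\infty$, and $p=1$ follows by duality.

The diagonal matrices are the range of a norm-one projection. A subspace of diagonal matrices thus has the same projection constant in the diagonal space as in the whole matrix space. The remaining values of $p$ now follow from Corollary 8.

*General norms.* Write $\Lambda=\log\Delta_F$ and $\ell=\log k$. Let $\mathbb D$ be the symmetric space of diagonal matrices, so that the norm of a matrix is the $\mathbb D$-norm of its singular values. Put $A=\Delta(\mathbb D)$. Let $\eta\le\varepsilon/4$ be admissible in Theorem 5 for the parameter $\varepsilon/2$. Take $k$ quasi-polynomial in $m$ with $\log(8m)\le\ell^\eta$.

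If $\log A\ge\Lambda\ell^{-\varepsilon/2}$, then $\log A\ge\ell^{\varepsilon/2}$. Theorem 5 applied to $\mathbb D$ gives a reduction to $\mathrm{GAP}(2^{\Lambda\ell^{-\varepsilon}})$.

Suppose instead that $\log A<\Lambda\ell^{-\varepsilon/2}$. After passing to the dual if necessary, $\mathbb D$ is at distortion $A$ from some $\|\cdot\|_{[\tau]}$. The latter is at distortion at most $1/\tau$ from the Euclidean norm. Hence, for large $k$,

$$k\ge\tau^{-2}\ge(\Delta_F/A)^2\ge\Delta_F.$$

On vectors with at most $\tau^{-2}$ nonzero entries, $\|\cdot\|_{[\tau]}$ is the max-norm. So on any corner of size at most $\Delta_F$, our norm is at distortion at most $A$ from the spectral norm. Carry out the spectral construction in such a corner, with

$$r=\Big\lfloor\frac{\Lambda}{2\log(8m)}\Big\rfloor\ge\frac14\Lambda\ell^{-\varepsilon/4}.$$

In our norm, frustrated systems give $|||\mathcal S|||\le A/R$ and solvable systems give $\lambda\ge R/(2A)$. For large $k$,

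$$\log(R/A)\ge\frac{\kappa'}8\Lambda\ell^{-\varepsilon/4}-1-\Lambda\ell^{-\varepsilon/2}\ge\Lambda\ell^{-\varepsilon}+2.$$

We again have a reduction to $\mathrm{GAP}(2^{\Lambda\ell^{-\varepsilon}})$. Both cases use $O(\log k)$ bits of advice, so the remark of Subsection 2.1 completes the proof. $\square$

## 5 Finding nearly minimal projections

Since operator norms are themselves hard to evaluate, the preceding results leave open the possibility of producing a good projection without knowing its norm. We finish by ruling this out for the classical families. Projections are extensions of the identity, so the result also applies to the minimal extension problem of [11].

**Theorem 12.** Consider one of the families $\ell_p^n$ with $p\notin\{1,2,\infty\}$, $\mathcal M^{k\times k}_{\infty\to\infty}$, $\mathcal M^{k\times k}_{1\to1}$, or $\mathcal M^{k\times k}_{S_p}$ with $p\ne2$. Unless P = NP, there is no constant $\alpha$ for which a polynomial-time algorithm, given $\mathbb U$, outputs a projection onto $\mathbb U$ of norm at most $\alpha\,\lambda(\mathbb U,\mathbb V)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the same holds for $\alpha=2^{(\log\dim\mathbb V)^{1-\varepsilon}}$, for every $\varepsilon\in(0,1)$.

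*Proof.* We build a graph with two competing projections, such that the better one depends on whether the system is solvable.

Lemma 1(b) turns an $\alpha$-approximation for $\mathbb U'$ into a $3\alpha$-approximation for $\mathbb U$. Using also transposition and restriction to diagonal matrices, we are left with three cases:

| Space $\mathbb V$ | Exponent $q$ | Probability space $\Omega'$ | Map $\mathcal H$ |
|---|---|---|---|
| $\ell_p^n$, $2<p<\infty$ | $p$ | $\Omega_0^r$ | $\mathcal T_0^{\otimes r}$ |
| dual of $\mathcal M^{k\times k}_{\infty\to\infty}$ | $\infty$ | $\Omega_0^r$ | $\mathcal T_0^{\otimes r}$ |
| $\mathcal M^{k\times k}_{S_\infty}$ | $\infty$ | $\Omega_0^{2r}$ | $\mathcal B^{\otimes r}$ |

Let $c$ equal $\kappa\theta(1/p)$, $\kappa/4$, and $\kappa'$, respectively. Repeat the earlier constructions with a Hadamard factor of order $d=2^{\lfloor cr\rfloor}$, and call the resulting split pair $(\mathbb X,\mathbb Y_2)$. Thus $\mathbb X=L_q(\Omega'\times[d])$ isometrically, with the uniform probability on $[d]$.

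Add a subspace $\mathbb Y_1$ isometric to $L_q(\Omega'\times[d])$, now with the counting measure on $[d]$. It is placed on further coordinates, on a further row, or on further diagonal entries. The orthogonal projections onto sums of these three subspaces are contractive.

In each case, $\mathcal H\otimes I:\mathbb Y_1\to\mathbb Y_2$ is a contraction. For frustrated systems, the earlier estimates give

$$|||\mathcal H\otimes\mathcal F|||_{\mathbb X\to\mathbb Y_2}\le2^{-cr},\qquad\|\mathcal Hu\otimes\epsilon\|_{\mathbb Y_2}\le2^{-cr}d^{1/q}\tag{11}$$

for all $u\in\{\pm1\}^{\Omega'}$ and $\epsilon\in\{\pm1\}^d$.

Put $G=d^{1-2/q}$ and $K=\lfloor G^{1/3}\rfloor$, so that $K^3\le G\le8K^3$ and $K^22^{-cr}\le1$. Let $\mathbb U$ be the graph of

$$\mathcal S=K\,(I\otimes\mathcal F)+K^3\,(\mathcal H\otimes\mathcal F):\mathbb X\to\mathbb Y_1+\mathbb Y_2.$$

For frustrated systems, Lemma 1(a) and (11) give $\lambda(\mathbb U,\mathbb V)\le3K$.

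For every system, the map $\mathcal Q_1=K^{-1}(I\otimes\mathcal F^{-1})\Pi_{\mathbb Y_1}$ defines a second projection $\mathcal Q_1+\mathcal S\mathcal Q_1$ onto $\mathbb U$. Interpolation between the exponents $2$ and $\infty$ gives $|||\mathcal F^{-1}|||_{q\to q}\le G$. Hence

$$\lambda(\mathbb U,\mathbb V)\le G/K+1+K^2\le10K^2.$$

Now let $\mathcal P=\mathcal Q+\mathcal S\mathcal Q$ be a projection onto $\mathbb U$ of norm at most $\alpha\lambda(\mathbb U,\mathbb V)$, where $\alpha\le K/40$. From it, compute the bilinear form

$$E(u,u')=\frac1d\sum_a\big\langle\mathcal Q\mathcal S(u\otimes h_a),u'\otimes h_a\big\rangle_{L_2}=\frac1{d^2}\sum_b\big\langle\mathcal Q\mathcal S(u\otimes de_b),u'\otimes de_b\big\rangle_{L_2}.$$

The two expressions agree because $\sum_ah_ah_a^\top=dI$.

Suppose that the system is frustrated, and let $u,u'$ be sign vectors. Since $\mathcal F(de_b)$ is a sign vector, (11) gives $\|\mathcal S(u\otimes de_b)\|\le2Kd^{1/q}$. The norm of $u'\otimes de_b$ in the dual of $L_q$ is $d^{1/q}$. The second expression for $E$ thus gives

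$$|E(u,u')|\le2K|||\mathcal P|||/G\le6\alpha/K\le3/20.$$

Suppose that $z$ is a solution. Let $u$ be its tensor power on $\Omega'$, and let $x_a=u\otimes h_a$ and $\psi_a$ be as in the proofs of Proposition 3 and Theorem 10. The map $\mathcal H\otimes\mathcal F$ is a Hilbert space contraction which preserves the norm of $x_a$, and $\psi_a$ is the inner product with the image of $x_a$. It follows that

$$\langle x,x_a\rangle_{L_2}=\psi_a\big((\mathcal H\otimes\mathcal F)x\big)\qquad\text{for all }x\in\mathbb X.$$

Consequently, $|\langle\mathcal Qx_a,x_a\rangle_{L_2}|\le K^{-3}\|\Pi_{\mathbb Y_2}\mathcal Px_a\|\le10\alpha/K$. As $\mathcal Q\mathcal Sx_a=x_a-\mathcal Qx_a$, the first expression for $E$ gives

$$E(u,u)\ge1-10\alpha/K\ge3/4.$$

By Grothendieck's inequality, semidefinite programming approximates the maximum of a bilinear form over sign vectors within a factor $2$ in polynomial time [1]. We can therefore tell the two cases apart from $\mathcal P$.

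The construction takes time $(2m)^{O(r)}$, and $K$ grows exponentially with $r$. The two choices of $r$ made in Subsection 2.1 complete the proof. $\square$

## References

[1] N. Alon and A. Naor. *Approximating the cut-norm via Grothendieck's inequality.* SIAM Journal on Computing, 35, 787–803, 2006.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. *Proof verification and the hardness of approximation problems.* Journal of the ACM, 45, 501–555, 1998.

[3] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. *Hypercontractivity, sum-of-squares proofs, and their applications.* Proceedings of STOC, 2012.

[4] W. Beckner. *Inequalities in Fourier analysis.* Annals of Mathematics, 102, 159–182, 1975.

[5] A. Bhaskara and A. Vijayaraghavan. *Approximating matrix $p$-norms.* Proceedings of SODA, 2011. arXiv:1001.2613.

[6] R. Bhatia. *Matrix analysis.* Springer, 1997.

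[7] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee, and M. Tulsiani. *Inapproximability of matrix $p\to q$ norms.* arXiv:1802.07425.

[8] J. Briët, O. Regev, and R. Saket. *Tight hardness of the non-commutative Grothendieck problem.* arXiv:1412.4413.

[9] M. Charikar, A. Newman, and A. Nikolov. *Tight hardness results for minimizing discrepancy.* Proceedings of SODA, 2011.

[10] I. Delsol, O. Fawzi, J. Kochanowski, and A. Ramachandran. *Computational aspects of the trace norm contraction coefficient.* arXiv:2507.16737.

[11] S. Foucart. *Computation of minimal projections and extensions.* Section numbers and comments refer to the University of Georgia preprint.

[12] A. Harrow and A. Montanaro. *Testing product states, quantum Merlin–Arthur games and tensor optimisation.* Journal of the ACM, 60, 2013. arXiv:1001.0017.

[13] J. Hendrickx and A. Olshevsky. *Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$.* arXiv:0908.1397.

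[14] A. Juditsky, G. Kotsalis, and A. Nemirovski. *Tight computationally efficient approximation of matrix norms with applications.* arXiv:2110.04389.

[15] R. Karp and R. Lipton. *Some connections between nonuniform and uniform complexity classes.* Proceedings of STOC, 1980.

[16] E. Lieb and J. P. Solovej. *Proof of the Wehrl-type entropy conjecture for symmetric $SU(N)$ coherent states.* Communications in Mathematical Physics, 348, 567–578, 2016.

[17] Yu. Nesterov. *Semidefinite relaxation and nonconvex quadratic optimization.* Optimization Methods and Software, 9, 141–160, 1998.

[18] T. Schaefer. *The complexity of satisfiability problems.* Proceedings of STOC, 1978.

[19] A. Sobczyk. *Projections in Minkowski and Banach spaces.* Duke Mathematical Journal, 8, 78–106, 1941.
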